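# A Short Proof of the Prékopa–Hou Sample Size Theorems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The technology coefficients of a linear program with positive objective coefficients, positive right hand sides and a finite optimum are estimated by independent, normally distributed sample means. Prékopa and Hou gave two conditions on the sample sizes that guarantee confidence limits for the optimum value, and proved that the functions in these conditions are logconcave. We give short, self-contained proofs of both theorems. The confidence limits follow by inserting the true primal and dual solutions into the estimated problem, whose optimum need not be finite. For logconcavity, we write each factor of the two functions as a minimum of concave functions. This uses neither a Hessian matrix nor the logconcavity of the normal distribution function, and it shows that each factor is concave.

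**Keywords:** Random linear program, sample size, confidence limit, logconcavity, matrix game.

## 1 Preliminaries

Let $A=(a_{ik})$ be an estimate of an unknown $m\times n$ matrix $A^{(0)}$, and let $\mathbf 1$ denote a vector of ones. We compare the optimum value $\mu$ of the random problem

$$
\max\ \mathbf 1^Tx\quad\text{subject to}\quad Ax\le \mathbf 1,\quad x\ge 0 \tag{1}
$$

with the optimum value $\mu^{(0)}$ of the true problem

$$
\max\ \mathbf 1^Tx\quad\text{subject to}\quad A^{(0)}x\le \mathbf 1,\quad x\ge 0. \tag{2}
$$

Rescaling rows and variables brings any problem with positive objective coefficients and positive right hand sides to this form. We make two assumptions.

(a) The value $\mu^{(0)}$ is finite. We fix any optimal solutions $x^{(0)}\ge0$ of (2) and $y^{(0)}\ge0$ of its dual. By linear programming duality these exist and satisfy

$$
A^{(0)}x^{(0)}\le\mathbf 1,\qquad (A^{(0)})^Ty^{(0)}\ge\mathbf 1,\qquad \mathbf 1^Tx^{(0)}=\mathbf 1^Ty^{(0)}=\mu^{(0)}. \tag{3}
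$$

(b) The entries $\xi_{ik}$ of the error matrix $\Xi=A-A^{(0)}$ are independent and normal, with expectation $0$ and variance $\sigma_{ik}^2/N_{ik}$. Here $N_{ik}$ is the size of the sample whose mean is $a_{ik}$. A known coefficient has $\sigma_{ik}=0$.

Problem (1) is always feasible but may be unbounded. In that case we put $\mu=\infty$, with the convention $0\cdot\infty=0$.

The theorems to be proved are due to Prékopa and Hou (2003), and we keep the numbering of that report. (We have not been able to consult their 2004 journal paper on the same problem.) Their proof of Theorem 2.1 quotes an estimate of $1/\mu-1/\mu^{(0)}$ from Prékopa (1972). Their statement also carries the hypotheses of his law of large numbers, including the almost sure finiteness of $\mu$. Their proof of Theorem 2.2 shows that $(\sum_k1/z_k)^{-1}$ is concave by evaluating all leading principal minors of its Hessian, and then quotes the logconcavity of the standard normal distribution function $\Phi$.

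Shorter proofs of the first of these two steps are known. Wang and Zhou (2022, Lemma 1) differentiate twice along a line and apply Cauchy's inequality. One can also use the classical minimum principle for parallel sums (see Anderson and Duffin, 1969). Either replacement leaves the step concerning $\log\Phi$ in place. The closest result known to us on the factors themselves is Lemma 1 of Cao et al. (2023). It proves, by a Hessian computation, the concavity of a sum of such terms with two sample sizes in each term.

The ingredients of our proofs are not new. Testing the random problem with $x^{(0)}$ and $y^{(0)}$ is Prékopa's idea, which we use without passing to reciprocal values and matrix games. Identity (7) below is the minimum principle just mentioned, in the form familiar from structural reliability: the normal probability of a half-space containing the mean is $\Phi$ of the standardized distance to its boundary (Hasofer and Lind, 1974). Concavity in the sample sizes has been obtained from an infimum for large deviation rates (Glynn and Juneja, 2004; Kim, Kim and Song, 2022). The simplification here comes from applying that device to the exact probability. The whole of Theorem 2.2 then takes one application of Cauchy's inequality and one first derivative of a function of one variable.

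## 2 Main Results

Fix positive numbers $\varepsilon_1,\varepsilon_2,\delta_1,\delta_2$. For a matrix $N=(N_{ik})$ with positive entries, define

$$
F(N)=\prod_{i=1}^m\Phi\left(\frac{\varepsilon_1}{\sqrt{\sum_{k=1}^n\sigma_{ik}^2(x_k^{(0)})^2/N_{ik}}}\right),\qquad
G(N)=\prod_{k=1}^n\Phi\left(\frac{\delta_1}{\sqrt{\sum_{i=1}^m\sigma_{ik}^2(y_i^{(0)})^2/N_{ik}}}\right). \tag{4}
$$

A factor with zero denominator is defined to be $1$.

**Theorem 2.1.** *Under assumptions (a) and (b),*

$$
P\big(\mu^{(0)}\le(1+\varepsilon_1)\mu\big)\ge F(N),\qquad P\big((1-\delta_1)\mu\le\mu^{(0)}\big)\ge G(N).
$$

*In particular, if $F(N)\ge1-\varepsilon_2$ and $G(N)\ge1-\delta_2$, then the two confidence limits hold with probabilities at least $1-\varepsilon_2$ and $1-\delta_2$, respectively.*

For finite $\mu$ these are the events $\mu^{(0)}-\mu\le\varepsilon_1\mu$ and $\mu^{(0)}-\mu\ge-\delta_1\mu$ of the original statement.

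*Proof.* The components of $\Xi x^{(0)}$ come from different rows of $\Xi$, so they are independent. They are centered normal variables whose standard deviations are the denominators in $F$. The same holds for $-\Xi^Ty^{(0)}$ and $G$, with columns in place of rows. Hence

$$
P(\Xi x^{(0)}\le\varepsilon_1\mathbf 1)=F(N),\qquad P(\Xi^Ty^{(0)}\ge-\delta_1\mathbf 1)=G(N).
$$

On the first event, (3) gives $Ax^{(0)}\le(1+\varepsilon_1)\mathbf 1$. Thus $x^{(0)}/(1+\varepsilon_1)$ is feasible in (1), and $\mu\ge\mu^{(0)}/(1+\varepsilon_1)$.

On the second event, (3) gives $A^Ty^{(0)}\ge(1-\delta_1)\mathbf 1$. Thus every feasible $x$ of (1) satisfies

$$
(1-\delta_1)\mathbf 1^Tx\le (y^{(0)})^TAx\le (y^{(0)})^T\mathbf 1=\mu^{(0)}. \tag{5}
$$

If $\delta_1<1$, taking the supremum over $x$ gives $(1-\delta_1)\mu\le\mu^{(0)}$. If $\delta_1\ge1$, this inequality holds because $\mu,\mu^{(0)}\ge0$. □

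Let one observation of the $(i,k)$ coefficient cost $C_{ik}$. Theorem 2.1 leads to the sampling problem

$$
\begin{array}{l}
\min\ \sum_{i,k}C_{ik}N_{ik}\\
\text{subject to}\\
F(N)\ge1-\varepsilon_2,\quad G(N)\ge1-\delta_2,\quad N_{ik}\ge1\ \text{ for all } i,k.
\end{array} \tag{6}
$$

By the next theorem, its feasible set is convex when the $N_{ik}$ are treated as real variables.

**Theorem 2.2.** *On the set where all $N_{ik}>0$, every factor in (4) is a positive concave function of $N$. Consequently $F$ and $G$ are logconcave there. This holds for $\varepsilon_1,\delta_1>0$ and arbitrary real $\sigma_{ik}$, $x_k^{(0)}$, $y_i^{(0)}$.*

*Proof.* Each factor has the form $\Phi(\eta/\sqrt{V})$, where $V=\sum_jw_j^2/z_j$. Here $\eta>0$ and the vector $w$ are constant, and $z$ is a row or a column of $N$. If $w=0$, the factor is $1$.

Otherwise let $H=\{u: w^Tu=\eta\}$, a hyperplane that does not depend on $z$. For $u\in H$, Cauchy's inequality gives $\eta^2\le V\sum_jz_ju_j^2$, with equality at the point $u_j=\eta w_j/(Vz_j)$ of $H$. Since $\Phi$ is increasing,

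$$
\Phi\left(\frac{\eta}{\sqrt V}\right)=\min_{u\in H}\ \Phi\left(\sqrt{\textstyle\sum_j z_ju_j^2}\right). \tag{7}
$$

For fixed $u\in H$, the sum on the right is positive and linear in $z$. The function $t\mapsto\Phi(\sqrt t)$ is concave for $t>0$, because its derivative $e^{-t/2}/\sqrt{8\pi t}$ decreases. So (7) is a minimum of concave functions of $z$, and is therefore concave.

The logarithm of a positive concave function is concave. Hence $\log F$ and $\log G$ are sums of concave functions. □

In practice the numbers $\sigma_{ik}$, $x_k^{(0)}$, $y_i^{(0)}$ are replaced in (4) by upper bounds on their absolute values. This cannot increase $F$ or $G$, so the confidence limits remain valid. Theorem 2.2 applies to the modified functions as stated.

## 3 The Case of Mixed Inequality Constraints

Suppose now that in both (1) and (2) the rows $i>r$ are constraints of type "$\ge$". If the true optimum is finite, an optimal dual solution satisfies $(A^{(0)})^Ty^{(0)}\ge\mathbf 1$ and $\mathbf 1^Ty^{(0)}=\mu^{(0)}$. Its signs are $y_i^{(0)}\ge0$ for $i\le r$ and $y_i^{(0)}\le0$ for $i>r$. Define $G$ by (4) with this $y^{(0)}$, summing over the rows of both types.

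**Theorem 3.1.** *Suppose that the true problem with mixed constraints has a finite optimum and that (b) holds. Then, with probability at least $G(N)$, every feasible solution $x$ of the random problem satisfies $(1-\delta_1)\mathbf 1^Tx\le\mu^{(0)}$. In particular, if $\mu$ is finite with probability 1 and $G(N)\ge1-\delta_2$, then*

$$
P(\mu^{(0)}-\mu\ge-\delta_1\mu)\ge1-\delta_2.
$$

*Proof.* As before, the event $\Xi^Ty^{(0)}\ge-\delta_1\mathbf 1$ has probability $G(N)$ and implies the first inequality in (5). The second inequality also remains valid, since $y_i^{(0)}\big((Ax)_i-1\big)\le0$ for a feasible $x$ and a row of either type. When $\mu$ is finite, apply (5) to an optimal $x$. □

## 4 An Example

Let $n=1$ and $a_{i1}^{(0)}=\sigma_{i1}=1$ for all $i$. Then $\mu^{(0)}=x^{(0)}=1$. The optimum value of (1) is $1/\max_i a_{i1}$ if this maximum is positive, and $\infty$ otherwise. The example shows three things.

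First, $\mu^{(0)}\le(1+\varepsilon_1)\mu$ holds exactly when $\xi_{i1}\le\varepsilon_1$ for all $i$. So the first bound in Theorem 2.1 can be an equality.

Second, $P(\mu=\infty)=\prod_i\Phi(-\sqrt{N_{i1}})>0$. More generally, if all entries in some column of $A$ have positive variance, then with positive probability they are all negative and (1) is unbounded. The hypothesis that $\mu$ is almost surely finite therefore excludes all such problems, including the diet problem in Section 4 of Prékopa and Hou (2003). Theorem 2.1 as proved above covers them.

Third, the product $F$ need not be concave, although its factors are. Take $\varepsilon_1=1$ and $N_{i1}=t$ for all $i$, and write $h(t)=\Phi(\sqrt t)$. Then $F=h^m$, and

$$
(h^m)''=mh^{m-2}\big((m-1)(h')^2+hh''\big).
$$

At any fixed $t>0$ this is positive for all sufficiently large $m$.

## 5 Application to Matrix Games

Let $v$ and $v^{(0)}$ be the values of the zero-sum games with payoff matrices $A$ and $A^{(0)}$, where the row player maximizes. Let $p$ and $q$ be optimal mixed strategies of the row and column players in the true game. Playing these strategies in the estimated game gives

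$$
v^{(0)}+\min_k(\Xi^Tp)_k\le\min_k(A^Tp)_k\le v\le\max_i(Aq)_i\le v^{(0)}+\max_i(\Xi q)_i,
$$

which is the game form of the estimate of Prékopa (1972). Assume (b), and form $F$ and $G$ with $q$ and $p$ in place of $x^{(0)}$ and $y^{(0)}$. The probability calculation at the start of the proof of Theorem 2.1 yields

$$
P(v\le v^{(0)}+\varepsilon_1)\ge F(N),\qquad P(v\ge v^{(0)}-\delta_1)\ge G(N),
$$

whatever the signs of the payoffs. By Theorem 2.2, the corresponding problem (6) is again convex in real sample sizes.
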